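# Individualized Prediction from the Sample Mean Alone in Stochastic Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic kriging (SK) reduces heterogeneous replications of a functional response to their pointwise sample mean, and a recent transfer learning method holds one replication out of this mean in order to predict it. We ask how much the mean already reveals about every individual in it. We use the Gaussian SK model with known covariances. Each location is visited by a known, independent, uniformly random subset of the $m$ replications. For fixed $m$, continuous kernels and dense locations, an observation averaged with $r-1$ others asymptotically keeps the fraction $(m-r)/(r(m-1))$ of its precision about individual deviations. Suppose also that the noise is equicorrelated, that $r<m$ is constant, and that the trend has a strictly positive definite component unexplained by the sources. Then the sample mean predicts each individual with the same first-order location-averaged error as the raw data. For any $m$, the expected error covariances solve two coupled single-output kriging problems up to a factor $\exp\{9\kappa(1+\kappa)^2/\sqrt{r_*}\}$. Here $\kappa$ is the ratio of individual variance to white noise variance, and $r_*\ge2\kappa$ is the smallest number of visits. This factor does not otherwise depend on the kernels, the locations, $m$ or the sources. The result extends the Tse–Hanly formula of multiuser communication from scalars to curves.

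**Index Terms**—Gaussian process, stochastic kriging, heterogeneous replications, individualized prediction, deterministic equivalent

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $m,\ d,\ n$ | Number of replications, $d=m-1$, number of locations |
| $R_j,\ r_j$ | Replications measured at $x_j$, and their number |
| $p_j,\ q_j$ | $r_j/m$ and $1-r_j/m$ |
| $u_a,\ \bar u$ | Curve of replication $a$, and the average of all $m$ curves |
| $K_0,\ C,\ K$ | Covariances of the trend, of an individual effect, and of $\bar u$ |
| $F,\ G$ | Error covariances for $\bar u$ and for the deviations $u_a-\bar u$ |
| $P(A,w)$ | Kriging error covariance with prior $A$ and precisions $w$ |

## 1 INTRODUCTION

Engineering tests often measure several units of one kind, each at its own input locations. Batteries tested at different frequencies are an example. SK [2] averages the measurements available at each location and fits a Gaussian process to the averages. Yao, Wu, Li and Wang [1] observe that the usual SK predictor targets the population trend and no particular unit. They therefore separate the unit of interest from the average, and link both parts to data-rich source processes.

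This raises a question: *does the sample mean actually forget the individuals?* It does when all units share their locations. The replications in [1], however, are heterogeneous. If one battery has unusually high impedance, the sample mean is raised at the frequencies where that battery was measured. A smooth trend cannot imitate this irregular pattern. The locations of a unit thus act as its signature, much as a spreading code identifies a user in code-division multiple access (CDMA).

We quantify this effect, assuming known covariances and known sets $R_j$. The contributions are as follows:

- For every design, we bound the average information about individuals that survives averaging. Random designs attain the bound for fixed $m$, continuous kernels and dense locations (Theorems 1 and 2).
- For random designs with many visits per location, we determine the expected error covariances for arbitrary kernels, with an explicit relative error (Theorem 3). This is the main technical result.
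- For the equicorrelated model of [1], we give conditions under which holding a unit out cannot improve the leading error term (Corollary 1). We also describe the trade-off between individual and population accuracy when $m$ is proportional to $n$ (Corollary 2).

Section 2 reviews related work and formulates the problem. Section 3 states the general results, Section 4 applies them to equicorrelated noise, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Related works

With independent noise of known variance, averaging replicates loses nothing about the trend [3]. The effect of noise correlated across locations on SK is studied in [4]. Both works concern the trend.

That overlapping aggregates can disclose their members is well known in privacy research [5]. Attacks on federated learning recover client updates from sums over varying subsets, treating the drift of each update as noise [6], [7]. Recent work gives Cramér–Rao limits for fixed records under a given membership matrix [8]. In our problem each member is an unknown function, and each aggregate is taken at a different input.

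The closest mathematical result is the formula of Tse and Hanly [9] for CDMA with random codes; see also [10]. It concerns one scalar per user, and the scalar equation in Corollary 2 is theirs. Deterministic equivalents of this kind exist for matrices with independent entries [11] and for independent concentrated vectors [12]. Cheng and Montanari [13] prove dimension-free multiplicative versions for ridge regression with i.i.d. rows.

Our rows are not identically distributed. Each is the tensor product of a possibly sparse subset indicator and a fixed feature vector, and the trend adds noise with an arbitrary covariance. We know of no earlier estimate that covers this case uniformly. Our proof combines standard resolvent identities and the Efron–Stein inequality [14] with a symmetry that swaps two replications at a single location.

### 2.2 Problem formulation

Let $m\ge2$. Replication $a$ is measured at $x_j$ when $a\in R_j$, where $r_j=|R_j|\ge1$. We observe only the sets $R_j$ and the sample means

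$$
\bar y_j=\frac1{r_j}\sum_{a\in R_j}\big(u_a(x_j)+e_{aj}\big),\qquad u_a=f+h_a .
$$

Here $f$ is the trend, $h_a$ is an individual effect with covariance $C$, and $e_{aj}$ is white noise of variance $\tau^2$. This is the data-generating model in Eq. (1) of [1], with noise covariance $C+\tau^2I$. The equicorrelated noise used there is

$$
C\equiv\rho\sigma^2,\qquad \tau^2=(1-\rho)\sigma^2, \tag{1}
$$

and we take $0<\rho<1$. We condition on all source data. Transfer learning then enters only through a known mean of $f$, which we subtract, and the conditional covariance $K_0$ of $f$.

The posterior mean of an individual is $\hat u_a(x)=k_a(x)^T\Omega^{-1}\bar y$, where

$$
k_a(x)_j=K_0(x,x_j)+\frac{\mathbb 1\{a\in R_j\}}{r_j}C(x,x_j),\qquad
\Omega_{jk}=K_0(x_j,x_k)+\frac{|R_j\cap R_k|}{r_jr_k}C(x_j,x_k)+\frac{\tau^2\delta_{jk}}{r_j}.
$$

The matrix $\Omega$ is the one SK already inverts, so a single linear solve serves all $m$ individuals.

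The average curve $\bar u$ has covariance $K=K_0+C/m$. For a given design, define

$$
F=\operatorname{Cov}(\bar u\mid\bar y),\qquad G=\frac1d\sum_a\operatorname{Cov}(u_a-\bar u\mid\bar y).
$$

Since the deviations sum to zero,

$$
\frac1m\sum_a\operatorname{Cov}(u_a\mid\bar y)=F+\frac dm\,G. \tag{2}
$$

Without data, $G=C$.

Let $P(A,w)$ be the posterior covariance of a Gaussian process with prior covariance $A$, observed at each $x_j$ with independent noise of precision $w_j$. Products and quotients of vectors are taken entrywise. Kernels are compared in the positive semidefinite order on every finite set. We write $X\approx_\delta Y$ when $e^{-\delta}Y\preceq X\preceq e^\delta Y$, entrywise in the case of vectors.

## 3 MODEL DEVELOPMENT

We use the following assumptions.

- **A1** The variables $f,h_a,e_{aj}$ are independent, centered and Gaussian, with known covariances and $\tau>0$.
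- **A2** The counts $r_j$ are fixed. Each $R_j$ is uniform among subsets of size $r_j$, independently of the other sets and of the variables in A1.
- **A3** The number $m$ is fixed, and $x_1,x_2,\dots$ are distinct points of a compact metric space. Every nonempty open set contains infinitely many $x_j$ with $r_j<m$. The kernel $C$ is continuous. The kernel $K_0$ may vary with $n$, but $K_0\preceq K^+$ for a fixed continuous kernel $K^+$.

A2 holds conditionally on the counts if the units visit each location independently with a common probability. In A3, $K^+$ can be the prior covariance before seeing the sources. Below, $E$ averages over the design. Under A2, the expectation of (2) is the error covariance of each individual. Put

$$
\kappa=\max_j\frac{C(x_j,x_j)}{\tau^2},\qquad r_*=\min_jr_j,\qquad \varphi_j=\frac{m-r_j}{r_j(m-1)}.
$$

### 3.1 The value of an averaged observation

**Theorem 1** *(Limit for every design). Under A1, every choice of the sets $R_j$ satisfies*

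$$
F\succeq P(K,r/\tau^2),\qquad G\succeq P(C,\varphi p/\tau^2)\succeq\frac{C}{1+\kappa\sum_jq_j/d}.
$$

The proof is in Section A. If every $r_j=m$, then $G=C$ and the mean forgets the individuals completely. For bounded $\kappa$, recovering the deviations with vanishing relative error requires $\sum_jq_j\gg m$.

**Theorem 2** *(Random designs attain the limit). Under A1–A3 there are $\delta_n\to0$, independent of $K_0$, such that*

$$
EF\approx_{\delta_n}P(K,r/\tau^2),\qquad EG\approx_{\delta_n}P(C,\varphi p/\tau^2).
$$

*If $\bar y$ is replaced by all raw observations, the same holds with every $\varphi_j$ replaced by $1$.*

The proof is in Section B.

**Remarks on Theorem 2:** To first order, averaging costs nothing for $\bar u$. For the deviations, it multiplies the precision at $x_j$ by $\varphi_j$. With three replications, as in the simulated targets of [1], $\varphi_j$ equals $1$, $1/4$ and $0$ for $r_j=1,2,3$.

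If all $r_j<m$, the error of $\hat u_a$ is at most $(1+o(1))/\min_j\varphi_j$ times the raw-data error. The convergence rate is therefore unchanged.

### 3.2 Many replications

When $m$ is large, the individuals are not fully resolved, and their unresolved parts interfere with one another. The next theorem shows that this interference acts as additional white noise.

Let $\tilde K_{jk}=\sqrt{r_jr_k}\,K(x_j,x_k)$. Consider the following system for $v\in[\tau^2,\infty)^n$:

$$
w_j=\big[(\operatorname{diag}v+\tilde K)^{-1}\big]_{jj},\qquad
G_*=P(C,qw/d),\qquad
v_j=\tau^2+q_jG_*(x_j,x_j). \tag{3}
$$

Put $F_*=P(K,r/v)$.

**Theorem 3** *(Decoupling). System (3) has a unique solution, which is the limit of fixed-point iteration. Under A1 and A2, if $r_*\ge2\kappa$, then*

$$
EF\approx_\delta F_*,\qquad EG\approx_\delta G_*,\qquad \delta=\frac{9\kappa(1+\kappa)^2}{\sqrt{r_*}}.
$$

The proof is in Section C.

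**Remarks on Theorem 3:** The average curve is learned as if the noise variance were $v_j$ instead of $\tau^2$. The deviations are learned as if each were observed alone, with precision $q_jw_j/d$. Since

$$
w_j=\frac1{v_j}\Big(1-\frac{r_jF_*(x_j,x_j)}{v_j}\Big),
$$

the trend and the sources affect $G_*$ only through the leverages $r_jF_*(x_j,x_j)/v_j$.

No smoothness, rank or stationarity condition is imposed, and $n/m$ is arbitrary. The error is relative, so the theorem remains informative when the prediction errors tend to zero. It covers individual effects generated by a second convolution process, an extension suggested in [1].

For an example, take equispaced points on a circle, stationary kernels and constant $r_j$. By uniqueness $v$ is constant. Let $\lambda_k$ be the eigenvalues of the matrix $(C(x_i,x_j)/n)$. Then $\mathcal E=G_*(x_j,x_j)$ solves

$$
\mathcal E=\sum_k\frac{\lambda_k}{1+N\lambda_k/(\tau^2+q\mathcal E)},\qquad
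N=\frac qd\Big(n-\operatorname{tr}\tilde K(\tilde K+vI)^{-1}\Big).
$$

As $q\to1$, this has the form of a learning-curve approximation of Sollich and Halees [15] for $N$ ordinary observations. For sample means, Theorem 3 gives it a rigorous error bound.

The error in Theorem 3 need not vanish when $r_*$ stays bounded. Take $r_j=1$, $K_0=0$, $C\equiv\tau^2=1$ and $n=m\to\infty$. The number of observations of a unit tends to a Poisson variable $Z$ of mean one. Hence $EG\to E(1+Z)^{-1}=1-e^{-1}$, whereas $G_*\to(\sqrt5-1)/2$.

## 4 CASE STUDY: EQUICORRELATED NOISE

We now fix the noise model (1), so that $\kappa=\rho/(1-\rho)$, and take $r_j\equiv r<m$. Let $K_n=(K(x_j,x_k))_{j,k\le n}$, and let

$$
D_n=\operatorname{tr}\big[K_n(K_n+\tau^2I/r)^{-1}\big]
$$

be the effective number of parameters of $\bar u$. Let MSE denote the expected posterior variance of $u_a(x_j)$, averaged over $j\le n$. Both corollaries are proved in Section D.

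**Corollary 1** *(Few replications). Under A1–A3,*

$$
\frac{\mathrm{MSE}(\text{sample mean})}{\mathrm{MSE}(\text{raw data})}=(1+o(1))\,\frac{D_n+d/\varphi}{D_n+d}.
$$

*If $K_0\succeq K^-$ for a fixed continuous, strictly positive definite kernel $K^-$, this ratio tends to one.*

**Remarks on Corollary 1:** In [1] the target trend has its own Gaussian-kernel component, independent of the sources. If this component is nonzero, it supplies $K^-$, however much source data there is. Any predictor that holds out a unit is a function of the raw data. Under the corollary's assumptions, it therefore cannot improve the leading error term of $\hat u_a$.

Holding out can matter when $D_n$ is small. For $m=3$ and $r=2$, the ratio is asymptotically $(D_n+8)/(D_n+2)$. It tends to $3$ if the sources determine the trend exactly.

**Corollary 2** *(Many replications). Assume A1 and A2. Let $r\to\infty$, $r/m\to p\in[0,1)$, $n/m\to\alpha\in(0,\infty)$ and $D_n=o(n)$. Put $\nu=\kappa(1-p)$, and let $\gamma$ be the positive root of*

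$$
\frac1\gamma=1+\frac{\alpha\nu}{1+\nu\gamma}.
$$

*With $\eta=1/(1+\nu\gamma)$, we have $EG\to\gamma\rho\sigma^2$ and $EF\approx_{o(1)}P(K,\eta r/\tau^2)$. Moreover,*

$$
1-\gamma=\alpha(1-\eta). \tag{4}
$$

**Remarks on Corollary 2:** The quantity $1-\gamma$ is the fraction of individual variance recovered. The quantity $1-\eta$ is the fraction of precision lost for $\bar u$, relative to knowing the deviations. By (4), the two are proportional.

As $\nu\to\infty$, $\gamma\to(1-\alpha)_+$ and $\eta\to(1-1/\alpha)_+$. At low noise there is thus a threshold at one location per replication.

The condition on $D_n$ holds when $K_0$ is dominated by a fixed finite sum of Gaussian kernels on a bounded interval. Taylor truncation then gives $D_n=O(\log n)$. Table 1 evaluates the limits at the correlation used in the simulations of [1].

**TABLE 1:** Limits in Corollary 2 for $\rho=0.9$ and $p=1/2$

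| Locations per replication, $\alpha$ | 1/4 | 1 | 4 | 16 |
|---|---|---|---|---|
| Individual variance recovered, $1-\gamma$ | 0.20 | 0.63 | 0.93 | 0.99 |
| Precision retained for $\bar u$, $\eta$ | 0.22 | 0.37 | 0.77 | 0.94 |

## 5 CONCLUSION

Under random heterogeneous sampling, the SK sample mean retains a computable amount of information about every individual. One consequence is that a published mean curve, together with its measurement schedule, can disclose the units behind it.

Several topics remain open. We assumed known covariances and did not study their estimation. The simulations in [1] draw a prescribed number of locations for each replication, which creates a dependence between locations that A2 excludes. The constant in Theorem 3 is too large to be informative at the sample sizes of [1], and we do not know whether the order $r_*^{-1/2}$ is optimal.

## SUPPLEMENTARY MATERIALS

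In Sections A–C we rescale so that $\tau=1$. We restrict all kernels to a finite set containing the locations; no constant depends on this set. Write $\Pi=I-\mathbf 1\mathbf 1^T/m$, and let $\mathbf e_j$ denote coordinate vectors.

### A Basic facts and proof of Theorem 1

For $A=\Phi\Phi^T$ and a precision matrix $J\succeq0$, put $P(A,J)=\Phi(I+\Phi^TJ\Phi)^{-1}\Phi^T$. This is decreasing and convex in $J$. It is increasing and concave in $A$, because

$$
\lambda^TP(A,J)\lambda=\min_\chi\big\{(\lambda-J^{1/2}\chi)^TA(\lambda-J^{1/2}\chi)+|\chi|^2\big\}.
$$

Sequential conditioning gives $P(A,J+J')=P(P(A,J),J')$. The definition also gives

$$
P(A,J)\succeq\frac{A}{1+\operatorname{tr}AJ},\qquad J\approx_\delta J'\ \Longrightarrow\ P(A,J)\approx_\delta P(A,J'). \tag{5}
$$

**Lemma 1.** *Let $Q\succeq0$ be random with mean $\bar Q$, and suppose $E(Q-\bar Q)^2\preceq\delta\bar Q$. With $\bar\Gamma=(I+\bar Q)^{-1}$,*

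$$
\bar\Gamma\preceq E(I+Q)^{-1}\preceq(1+\delta)\bar\Gamma .
$$

*Proof.* Put $\Delta=Q-\bar Q$. Then

$$
(I+Q)^{-1}=\bar\Gamma-\bar\Gamma\Delta\bar\Gamma+\bar\Gamma\Delta(I+Q)^{-1}\Delta\bar\Gamma .
$$

The middle term has mean zero. The last has mean between $0$ and $\delta\bar\Gamma\bar Q\bar\Gamma\preceq\delta\bar\Gamma$. ∎

*Proof of Theorem 1.* The stacked curves have prior covariance

$$
\mathbf K=\mathbf 1\mathbf 1^T\otimes K+\Pi\otimes C.
$$

The sample means supply the precision $J=\sum_jJ_j\otimes\mathbf e_j\mathbf e_j^T$, where $J_j=\mathbf 1_{R_j}\mathbf 1_{R_j}^T/r_j$. Averaging $J_j$ over all relabelings of the replications gives

$$
\bar J_j=p_j\mathbf 1\mathbf 1^T/m+(q_j/d)\Pi .
$$

Since $q_j/d=\varphi_jp_j$, the averaged precision $\bar J$ satisfies

$$
P(\mathbf K,\bar J)=\mathbf 1\mathbf 1^T\otimes P(K,r)+\Pi\otimes P(C,\varphi p). \tag{6}
$$

Both $F$ and $G$ are order-preserving linear functions of $P(\mathbf K,J)$, and both are invariant under relabeling. Applied to (6), these functions give $P(K,r)$ and $P(C,\varphi p)$. Convexity in $J$ proves the first two inequalities, and (5) gives the last. ∎

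### B Proof of Theorem 2

Under A2, $EJ_j=\bar J_j$. For raw data, $J_j=\operatorname{diag}\mathbf 1_{R_j}$ and $\bar J_j=p_jI$, so (6) holds with $\varphi=1$. In both cases $\|J_j\|\le1$, and convexity gives $EP(\mathbf K,J)\succeq P(\mathbf K,\bar J)$. It remains to prove the reverse inequality up to a factor $1+o(1)$.

For a deterministic prior $\mathbf A$, let $\beta(\mathbf A)$ be the supremum over inputs $x$ of the norm of its $m\times m$ block at $(x,x)$. The matrices

$$
Q_j=\mathbf A^{1/2}(J_j\otimes\mathbf e_j\mathbf e_j^T)\mathbf A^{1/2}
$$

are independent and have norm at most $\beta(\mathbf A)$. Their sum $Q$ therefore satisfies $E(Q-EQ)^2\preceq\sum_jEQ_j^2\preceq\beta(\mathbf A)EQ$. By Lemma 1, for any subset of the locations,

$$
EP(\mathbf A,J)\preceq(1+\beta(\mathbf A))P(\mathbf A,\bar J). \tag{7}
$$

Let $J_{k,n}$ be the precision from locations $k+1,\dots,n$. Define $\mathbf K^+$ using $K^+$ in place of $K_0$, and put $\beta_{k,n}=\beta(P(\mathbf K^+,\bar J_{k,n}))$.

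For fixed $k$, $\beta_{k,n}\to0$. Indeed, $\bar J_j\succeq I/(md)$ whenever $r_j<m$. Cover the input space by finitely many small balls, each of which contains a growing number of such locations. Averaging observations within a ball predicts the curves on that ball. The error is bounded by the modulus of continuity of $\mathbf K^+$ plus a vanishing noise term.

Now take $\mathbf A=EP(\mathbf K,J_{0,k})$. Then $\mathbf A\preceq\mathbf K$, and (7) gives $\beta(\mathbf A)\le(1+\beta(\mathbf K^+))\beta_{0,k}$. Independence, concavity in the prior and (7) yield

$$
EP(\mathbf K,J)\preceq EP(\mathbf A,J_{k,n})\preceq(1+\beta(\mathbf A))P(\mathbf K,\bar J_{k,n}).
$$

Restoring the first $k$ locations and using (5),

$$
P(\mathbf K,\bar J_{k,n})\preceq(1+km\beta_{k,n})P(\mathbf K,\bar J).
$$

Let $n\to\infty$ and then $k\to\infty$. The product of the two factors tends to one, uniformly in $K_0\preceq K^+$. ∎

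### C Proof of Theorem 3

#### C.1 The fixed point

Let $\Psi(v)$ be the right side of the last equation in (3). It maps $[1,\infty)^n$ into $[1,1+\kappa]^n$.

If $v\approx_\varrho v'$, the corresponding vectors $w$ are $\approx_\varrho$. By (5), so are the corresponding kernels $G_*$. The function $t\mapsto\log(1+e^t)$ has slope at most $\kappa/(1+\kappa)$ where $e^t\le\kappa$. Hence $\Psi$ contracts the metric $\max_j|\log(v_j/v_j')|$ by this factor. This proves existence, uniqueness and convergence of the iteration.

#### C.2 Setup and symmetries

Put $b=1/(2r_*)$ and $\varepsilon=\kappa(1+\kappa)/\sqrt{r_*}$. Then $b\kappa\le1/4$ and $b\kappa^2\le\varepsilon/2$.

Write $C=\Phi\Phi^T$. Let $c_j$ be the row of $\Phi$ at $x_j$, so that $|c_j|^2\le\kappa$. Put $t_j=\Pi\mathbf 1_{R_j}/\sqrt{r_j}$, so that $|t_j|^2=q_j$.

The deviations equal $(I\otimes\Phi)\theta$, where $\theta\sim N(0,\Pi\otimes I)$ is independent of $\bar u$. Thus

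$$
z_j:=\sqrt{r_j}\,\bar y_j=\sqrt{r_j}\,\bar u(x_j)+(t_j\otimes c_j)^T\theta+e_j,
$$

with independent standard normal $e_j$. Let $U$ have rows $(t_j\otimes c_j)^T$. The inverse covariance of $z$ is

$$
W=(I+\tilde K+UU^T)^{-1}.
$$

Single out the contrast $o=(\mathbf e_1-\mathbf e_2)/\sqrt2$, and write $t_j=s_jo+t_j'$ with $t_j'\perp o$. Then $s_j^2\le b$. Let $U_1$ have rows $s_jc_j^T$, and let $U'$ have rows $(t_j'\otimes c_j)^T$. Define

$$
W'=(I+\tilde K+U'U'^T)^{-1},\qquad Q=U_1^TW'U_1,\qquad\Gamma=(I+Q)^{-1}.
$$

The matrix $\Gamma$ is the posterior covariance of the component of $\theta$ along $o$. Woodbury's identity and $0\preceq W'\preceq I$ give

$$
W=W'-W'U_1\Gamma U_1^TW',\qquad U_1^TW=\Gamma U_1^TW',\qquad\sum_kW_{jk}'^2\le W'_{jj}. \tag{8}
$$

We use two symmetries.

*Local swaps.* Swapping labels 1 and 2 in a single $R_j$ changes the sign of $s_j$ and fixes $t_j'$. Let $E'$ denote expectation given $t_1',\dots,t_n'$. Under $E'$, the matrix $W'$ and all $s_j^2$ are fixed, while the signs of the nonzero $s_j$ are independent and fair. Therefore

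$$
A:=E'Q=\sum_js_j^2W'_{jj}c_jc_j^T,\qquad
\bar A:=EQ=\sum_j\omega_jc_jc_j^T,\qquad\omega_j:=E[s_j^2W'_{jj}].
$$

*Global relabeling.* Relabeling all the sets simultaneously preserves both their law and $W$. The average of $oo^T$ over all pairs of replications is $\Pi/d$. Consequently, for every scalar function $Z$ of $W$,

$$
EG=\Phi(E\Gamma)\Phi^T,\qquad dE[s_j^2Z]=q_jEZ,\qquad E[UU^TW]=dE[U_1U_1^TW]. \tag{9}
$$

#### C.3 A variance bound

**Lemma 2.** *Put $\delta_1=3\kappa(1+\kappa)/r_*$. For every deterministic vector $g$,*

$$
E|(A-\bar A)g|^2\le E|(Q-\bar A)g|^2\le\delta_1\,g^T\bar Ag .
$$

*Proof.* The first inequality is conditional Jensen. Put $g_k=c_k^Tg$. Then

$$
(Q-A)g=\sum_{j\ne k}s_js_kW'_{jk}g_kc_j.
$$

Sign products for different unordered pairs are orthogonal. Hence (8) gives

$$
E'|(Q-A)g|^2\le2\kappa\sum_{j\ne k}s_j^2s_k^2W_{jk}'^2g_k^2\le2b\kappa\,g^TAg. \tag{10}
$$

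Next apply the Efron–Stein inequality to $Y=Ag$. It states that $E|Y-EY|^2\le\frac12\sum_iE|Y-\hat Y_i|^2$, where $\hat Y_i$ is obtained by resampling $R_i$ independently. Hats below denote resampled quantities.

We have $\hat U'=U'+\mathbf e_i\psi^T$, where $\psi=(\hat t_i'-t_i')\otimes c_i$ and $|\psi|^2\le2\kappa$. The resolvent identity gives

$$
W'_{jj}-\hat W'_{jj}=(W'U'\psi)_j\hat W'_{ij}+W'_{ij}(\hat W'\hat U'\psi)_j .
$$

So $Y-\hat Y_i=X_1+X_2+X_3$, where

$$
X_1=(s_i^2W'_{ii}-\hat s_i^2\hat W'_{ii})g_ic_i,\qquad
X_2=\sum_{j\ne i}s_j^2g_j(W'U'\psi)_j\hat W'_{ij}c_j,
$$

and $X_3$ is the corresponding sum for the second term of the identity.

Since $0\le s_i^2W'_{ii}\le b$, we get $\sum_iE|X_1|^2\le2b\kappa\,g^T\bar Ag$.

Also $\|W'U'\|\le1$, because $U'^TW'^2U'\preceq U'^TW'U'\preceq I$. Cauchy–Schwarz then gives

$$
|X_2|^2\le2b\kappa^2\sum_{j\ne i}s_j^2g_j^2\hat W_{ij}'^2 .
$$

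For $j\ne i$, the pairs $(s_j,\hat W')$ and $(s_j,W')$ have the same law. Summing over $i$ and using (8) yields $\sum_iE|X_2|^2\le2b\kappa^2g^T\bar Ag$. The same bound holds for $X_3$. Therefore

$$
E|(A-\bar A)g|^2\le(3b\kappa+6b\kappa^2)\,g^T\bar Ag.
$$

Adding the expectation of (10) gives the constant $5b\kappa+6b\kappa^2\le\delta_1$. ∎

By Lemma 1, (9) and $\delta_1\le3\varepsilon$,

$$
EG\approx_{3\varepsilon}P(C,\omega). \tag{11}
$$

#### C.4 The interference is nearly diagonal

Define

$$
\Gamma^\circ=(I+A)^{-1},\quad N_{kl}=c_k^T\Gamma^\circ c_l,\quad
S=E'[U_1\Gamma U_1^T],\quad|\lambda|_s^2=\sum_js_j^2\lambda_j^2 .
$$

Since $\Gamma\preceq I$,

$$
0\preceq S\preceq\kappa\operatorname{diag}(s_j^2)\preceq b\kappa I. \tag{12}
$$

**Lemma 3.** *For all $\lambda,\chi\in\mathbb R^n$,*

$$
\Big|\lambda^TS\chi-\sum_js_j^2N_{jj}\lambda_j\chi_j\Big|\le\varepsilon|\lambda|_s|\chi|_s .
$$

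*Proof.* The bilinear form is symmetric, so it suffices to take $\chi=\lambda$. Put $\xi=U_1^T\lambda$. Then

$$
E'\xi^T\Gamma^\circ\xi=\sum_js_j^2N_{jj}\lambda_j^2,\qquad E'|\xi|^2\le\kappa|\lambda|_s^2 .
$$

The resolvent identity gives $|\xi^T(\Gamma-\Gamma^\circ)\xi|\le|\xi|\,|T|$, where

$$
T=(Q-A)\Gamma^\circ\xi=\sum_{j\ne k}\sum_ls_js_ks_lW'_{jk}N_{kl}\lambda_lc_j .
$$

We will use the bound

$$
\sum_ks_k^2W'_{kk}N_{kl}^2=c_l^T\Gamma^\circ A\Gamma^\circ c_l\le\kappa/4. \tag{13}
$$

Split $T=T_1+T_2+T_3$ according to whether $l\notin\{j,k\}$, $l=k$ or $l=j$.

In $T_1$, different unordered triples are orthogonal, and each has six orderings. By (8) and (13),

$$
E'|T_1|^2\le6\kappa\sum_{j,k,l}s_j^2s_k^2s_l^2W_{jk}'^2N_{kl}^2\lambda_l^2\le\tfrac32b\kappa^2|\lambda|_s^2 .
$$

Next, $T_2=\sum_js_jc_j\sum_{k\ne j}W'_{jk}s_k^2N_{kk}\lambda_k$. The off-diagonal part of $W'$ has norm at most one, so

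$$
E'|T_2|^2\le b\kappa\sum_ks_k^4N_{kk}^2\lambda_k^2\le b^2\kappa^3|\lambda|_s^2\le\tfrac14b\kappa^2|\lambda|_s^2 .
$$

Finally, $T_3=\sum_ks_k\sum_{j\ne k}s_j^2\lambda_jW'_{jk}N_{kj}c_j$. Cauchy–Schwarz in $j$, followed by (8) and (13), gives

$$
E'|T_3|^2\le\kappa\sum_ks_k^2W'_{kk}\sum_js_j^4\lambda_j^2N_{kj}^2\le\tfrac14b\kappa^2|\lambda|_s^2 .
$$

The total error is at most $(1+\sqrt{3/2})\kappa^{3/2}\sqrt b\,|\lambda|_s^2$. Since $2\sqrt\kappa\le1+\kappa$, this is at most $\varepsilon|\lambda|_s^2$. ∎

Put $\bar\Gamma=(I+\bar A)^{-1}$ and $\bar N_j=c_j^T\bar\Gamma c_j=P(C,\omega)(x_j,x_j)$.

**Lemma 4.** *For every $j$, $\ dE[s_j^2(N_{jj}-\bar N_j)^2]\le4\varepsilon^2$.*

*Proof.* The resolvent identity and Lemma 2 give

$$
E(N_{jj}-\bar N_j)^2\le\kappa E|(A-\bar A)\bar\Gamma c_j|^2\le\kappa^2\delta_1/4\le\varepsilon^2 .
$$

Define $A^-$ as $A$ with location $j$ deleted from the model, and put $N^-=c_j^T(I+A^-)^{-1}c_j$. This variable is independent of $R_j$. Block inversion gives

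$$
A-A^-=\sum_ks_k^2\frac{W_{kj}'^2}{W'_{jj}}c_kc_k^T .
$$

By (8), this positive semidefinite matrix has trace at most $b\kappa$. Thus $|N^--N_{jj}|\le b\kappa^2\le\varepsilon/2$.

Since $dEs_j^2=q_j\le1$, the triangle inequality and independence give

$$
\big(dE[s_j^2(N_{jj}-\bar N_j)^2]\big)^{1/2}\le\varepsilon/2+\big(E(N^--\bar N_j)^2\big)^{1/2}\le2\varepsilon. \qquad ∎
$$

#### C.5 Closing the equations

Set $\bar v_j=1+q_j\bar N_j$ and $\bar W=(\operatorname{diag}\bar v+\tilde K)^{-1}$. We claim that, for every deterministic $\zeta\in\mathbb R^n$,

$$
|\zeta^T\bar W\zeta-E\zeta^TW\zeta|\le5\varepsilon\,|\bar W\zeta|\,(E|W\zeta|^2)^{1/2}. \tag{14}
$$

Put $\chi=W\zeta$ and $\chi'=W'\zeta$, and write $\|\cdot\|_s^2=dE|\cdot|_s^2$. By (9), $\|\chi\|_s^2\le E|\chi|^2$, and $\|\lambda\|_s\le|\lambda|$ for deterministic $\lambda$.

By (8), $\chi'-E'\chi=W'S\chi'$. By (12),

$$
|W'S\chi'|_s^2\le b|S\chi'|^2\le b^2\kappa^2|\chi'|_s^2.
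$$

Therefore

$$
\|\chi'-E'\chi\|_s\le b\kappa\|\chi'\|_s,\qquad\|\chi'\|_s\le\tfrac43(E|\chi|^2)^{1/2}. \tag{15}
$$

Start from $\zeta=(I+\tilde K+UU^T)\chi$. For deterministic $\lambda$, (8) and (9) give

$$
\lambda^T\zeta=\lambda^T(I+\tilde K)E\chi+dE[\lambda^TS\chi'].
$$

We make three replacements in the last term. The errors are stated in units of $|\lambda|\,\|\chi'\|_s$.

1. Replace $S$ by $\operatorname{diag}(s_j^2N_{jj})$. By Lemma 3, the error is at most $\varepsilon$.
2. Replace $N_{jj}$ by $\bar N_j$. By Lemma 4 and Cauchy–Schwarz, the error is at most $2\varepsilon$.
3. Replace $\chi'$ by $E'\chi$. By (15) and $\bar N_j\le\kappa$, the error is at most $b\kappa^2\le\varepsilon/2$.

By (9), the resulting term is $\sum_jq_j\bar N_j\lambda_jE\chi_j$. Using (15) once more,

$$
|\lambda^T(\zeta-\bar W^{-1}E\chi)|\le5\varepsilon|\lambda|(E|\chi|^2)^{1/2}.
$$

Taking $\lambda=\bar W\zeta$ proves (14).

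For nonnegative numbers, $|X-Y|\le\delta\sqrt{XY}$ implies $X\approx_\delta Y$, because $2\sinh(t/2)\ge t$ for $t\ge0$. We apply this twice.

First take $\zeta=\mathbf e_j$. Since $W^2\preceq W$ and $\bar W^2\preceq\bar W$, (14) gives $EW_{jj}\approx_{5\varepsilon}\bar W_{jj}$. By (8) and (12),

$$
(1-b\kappa)W'_{jj}\le E'W_{jj}\le W'_{jj}.
$$

Multiply by $s_j^2$ and use (9), noting that $-\log(1-b\kappa)\le\varepsilon$. This gives

$$
\omega_j\approx_{6\varepsilon}q_j\bar W_{jj}/d. \tag{16}
$$

Second, let $L$ be a linear functional of $\bar u$, and take $\zeta=\operatorname{Cov}(z,L)$. This vector depends on the design only through the counts. We have

$$
\operatorname{Var}(L\mid z)=\operatorname{Var}L-\zeta^TW\zeta\ge|W\zeta|^2,
$$

because the prediction error contains the independent noise term $(W\zeta)^Te$. Likewise, the variance of $L$ under $P(K,r/\bar v)$ is $\operatorname{Var}L-\zeta^T\bar W\zeta\ge|\bar W\zeta|^2$. So (14) gives

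$$
EF\approx_{5\varepsilon}P(K,r/\bar v). \tag{17}
$$

Finally, let $v$ solve (3), and put $\varrho=\max_j|\log(\bar v_j/v_j)|$. Then $\bar W_{jj}\approx_\varrho w_j$. By (16) and (5),

$$
P(C,\omega)\approx_{6\varepsilon+\varrho}G_*.
$$

The slope bound in Section C.1 gives $\varrho\le\frac{\kappa}{1+\kappa}(6\varepsilon+\varrho)$, so $\varrho\le6\kappa\varepsilon$. Combining this with (11) and (17),

$$
EG\approx_{(9+6\kappa)\varepsilon}G_*,\qquad EF\approx_{(5+6\kappa)\varepsilon}F_* .
$$

Both errors are at most $9(1+\kappa)\varepsilon=\delta$. ∎

### D Proofs of the corollaries

*Corollary 1.* The location average of $P(K,r/\tau^2)(x_j,x_j)$ equals $\tau^2D_n/(nr)$. Under (1), $P(C,\varphi p/\tau^2)$ is the constant

$$
\big((\rho\sigma^2)^{-1}+n\varphi p/\tau^2\big)^{-1}\sim\frac{\tau^2}{n\varphi p}.
$$

By (2) and Theorem 2, the two errors are asymptotic to $\tau^2(D_n+d/\varphi)/(nr)$ and $\tau^2(D_n+d)/(nr)$.

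Now suppose $K_0\succeq K^-$. Choose $k$ distinct inputs, on which the matrix of $K^-$ has least eigenvalue $2c>0$. For any $N$, A3 eventually supplies $k$ disjoint groups of $N$ locations, arbitrarily close to these inputs. Testing $K_n$ on the normalized indicators of the groups shows that its $k$th largest eigenvalue is at least $cN$. Hence $\liminf D_n\ge k$ for every $k$, and the ratio tends to one. ∎

*Corollary 2.* Under (1), $G_*$ is a constant, say $\gamma_n\rho\sigma^2$. So $v=\tau^2(1+\kappa q\gamma_n)$ is constant too. Moreover,

$$
\sum_jw_j=\frac{n-D}{v},\qquad D=\operatorname{tr}\tilde K(\tilde K+vI)^{-1}\in[0,D_n].
$$

System (3) becomes

$$
\frac1{\gamma_n}=1+\frac{n-D}{d}\cdot\frac{\kappa q}{1+\kappa q\gamma_n}.
$$

The sequence $\gamma_n$ lies in $(0,1]$ and is bounded away from zero. Every limit point solves the equation for $\gamma$, which has a unique positive root. Thus $\gamma_n\to\gamma$ and $\tau^2/v\to\eta$. Theorem 3 and (5) give the two limits. Multiplying the equation for $\gamma$ by $\gamma$ gives (4). ∎
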